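\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{sketch}{\paragraph{Proof Sketch}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\reg}{R_{\mathbf{gr}}}
\newcommand{\mm}{\mathcal{R}^*}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Minimax Lower Bound for\\ Submodular Maximization with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner picks at most $k$ out of $n$ items in each of $T$ rounds and sees a noisy value of an unknown monotone submodular function. Tajdini, Jain and Jamieson (2024) gave the lower bound $\tilde\Omega\big(\min_{0\le L\le k}(L^{1/3}n^{1/3}T^{2/3}+\sqrt{\binom{n}{k-L}T})\big)$ on the regret against the robust greedy benchmark. We give a short proof of this bound for all algorithms, over the same range of parameters, with constant $1/40$ and no logarithmic loss. The proof hides one random chain of sets and rests on a single inequality, which bounds the chance that a set lies on the chain in terms of the cost of playing it. We also show that the explicit inequality printed as their Theorem~2.1 is false for large $k$, because of a factor $k^6$ in the definition of a threshold. Once that factor is deleted, our argument proves the inequality with larger constants.
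\end{abstract}

\section{INTRODUCTION}

Many decisions consist of choosing a few items and observing only their combined effect. An advertiser who buys space on $k$ out of $n$ channels, for instance, sees the day's sales but not the share due to each channel. Audiences overlap, so a channel adds less when others have already been bought. A set function $f$ with this property, namely $f(A\cup\{a\})-f(A)\ge f(A'\cup\{a\})-f(A')$ for $A\subset A'$ and $a\notin A'$, is called \emph{submodular}.

A learner has two basic strategies. It can imitate the greedy algorithm, which requires experiments on small sets of low value and gives regret $\tilde O(kn^{1/3}T^{2/3})$. It can also treat the sets of size $k$ as unrelated arms, which gives regret $O(\sqrt{\binom nk T})$. \citet{tjj} gave an algorithm that interpolates between the two, and their main theorem is a lower bound of the same shape. Its proof uses a four-term pigeonhole estimate for each cardinality and a case analysis over those terms and cardinalities. A second argument, with an optimization over the amount of exploration, then handles the $\sqrt T$ term. We ask:
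\begin{quote}
\emph{Can both terms, with their dependence on $k$, be obtained from one elementary estimate?}
\end{quote}
They can. Our contributions are as follows.
\begin{itemize}
\item We prove the lower bound (Theorem~\ref{thm:main}) from one counting inequality and one application of Pinsker's inequality. Two changes make this possible. Our reference instance gives all sets of size $k$ the same value, and the cardinality at which the hidden chain starts is random. The first change also closes a gap in the original argument.
\item We show that the explicit form of the original theorem needs a correction (Theorem~\ref{thm:upper}). We therefore do not prove that statement verbatim. We prove the rate announced in its abstract, the explicit inequality with a corrected threshold, and a version with the original threshold in which the second term is capped.
\end{itemize}
After the definitions and related work, Section~\ref{sec:lower} presents the lower bound and Section~\ref{sec:upper} the counterexample. Complete proofs are in the appendices.

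\subsection{Problem Statement}

Write $[s]=\{1,\dots,s\}$, with $[0]=\emptyset$. Let $\F$ be the class of non-decreasing submodular functions on subsets of $[n]$ that satisfy $f(\emptyset)=0$ and take values in $[0,1]$ on sets of size at most $k$. In round $t\in[T]$, a possibly randomized algorithm plays a set $S_t$ with $|S_t|\le k$ and observes $f(S_t)+\eta_t$. The $\eta_t$ are i.i.d., centered and $1$-sub-Gaussian. As in \citet{tjj}, the lower bound uses $\eta_t\sim\mathcal N(0,1)$.

A \emph{full chain} is a sequence $\emptyset=A_0\subset A_1\subset\dots\subset A_k$ with $|A_s|=s$. Its \emph{slack} at step $s$ measures how far that step is from being greedy:
\[
\epsilon_s=\max_{a\notin A_{s-1}}f(A_{s-1}\cup\{a\})-f(A_s)\ \ge 0.
\]
The robust greedy benchmark and the \emph{robust greedy regret} are
\[
V(f)=\min_{\text{full chains}}\Big(f(A_k)+\sum_{s=1}^k\epsilon_s\Big),
\qquad
\reg=\sum_{t=1}^T\big(V(f)-f(S_t)\big).
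\]
This is the regret of \citet[Eq.~(3)]{tjj}. They minimize over tolerance vectors and over chains whose slacks respect the tolerances, and for a given chain the best tolerances are its slacks. We abbreviate
\[
\mm=\inf_{\sf Alg}\ \sup_{f\in\F}\ \E[\reg],\qquad Q=n^{1/3}T^{2/3}.
\]

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Source & Type & Bound on $\mm$\\ \midrule
\citet{tjj} & upper & $\tilde O\big(\min_L(LQ+\sqrt{\binom n{k-L}T})\big)$\\[3pt]
\citet{tjj} & lower & $\tilde\Omega\big(\min_L(L^{1/3}Q+\sqrt{\binom n{k-L}T})\big)$\\[3pt]
Theorem~\ref{thm:main} & lower & $\frac1{40}\min_L(L^{1/3}Q+\sqrt{\binom n{k-L}T})$\\[3pt]
Theorem~\ref{thm:upper} & upper & $42Q+40\sqrt{\binom{n-1}{k-1}T}$\\
\bottomrule
\end{tabular}
\caption{Bounds on the minimax robust greedy regret, with $Q=n^{1/3}T^{2/3}$ and $0\le L\le k$.}
\label{table}
\end{table}

\subsection{Related Work}

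Table~\ref{table} lists the bounds that concern us.

\textbf{Stochastic.} \citet{nie} and \citet{pedramfar} obtain $T^{2/3}$ regret by exploring greedily and then committing. The closest work is \citet{tjj}, and we know of no other proof of their lower bound. Our instances modify theirs. The harmonic base function, the distinguished path $[1]\subset[2]\subset\cdots$ and the raised chains that branch from it are all their ideas. We use none of their lemmas. Their separate bound for a restricted class of algorithms is not considered here.

\textbf{Adversarial.} The analysis of online greedy selection through additive errors, on which $V(f)$ is based, goes back to \citet{streeter}. Recent work on adversarial rewards includes \citet{wan} and \citet{nikolaou}. Both refer to \citet{tjj} for the stochastic lower bound.

\textbf{Lower bound techniques.} Counting plays under a reference instance and transferring the count by Pinsker's inequality is the method of \citet{auer}. That costly information forces regret $T^{2/3}$ is familiar from partial monitoring \citep{cls}, feedback graphs \citep{alon} and sparse linear bandits \citep{hao}.

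\section{LOWER BOUND}\label{sec:lower}

\begin{theorem}\label{thm:main}
Let $n\ge4$, $1\le k\le\lfloor n/3\rfloor$ and $T\ge512k^7n$. Then
\begin{equation}\label{eq:rate}
\mm\ \ge\ \frac1{40}\min_{0\le L\le k}\bigg(L^{1/3}Q+\sqrt{\binom n{k-L}T}\bigg).
\end{equation}
Moreover, let $i^\circ$ and $i^*$ be the largest elements of $[k]$ such that, respectively,
\[
\frac{16}{n^2}\binom{n-k}{i^\circ}^3\le T
\qquad\text{and}\qquad
\frac{16}{n^2k^6}\binom{n-k}{i^*}^3\le T.
\]
Then
\begin{align}
\mm&\ \ge\ \frac1{96}(k-i^\circ)^{1/3}Q+\frac1{24}\sqrt{\binom{n-k}{i^\circ}T},\label{eq:corrected}\\
\mm&\ \ge\ \frac1{96}(k-i^*)^{1/3}Q+\frac1{24}\min\bigg\{\sqrt{\binom{n-k}{i^*}T},\ (k-i^*+1)^{1/3}Q\bigg\}.\label{eq:capped}
\end{align}
\end{theorem}

Inequality \eqref{eq:rate} is the rate announced by \citet{tjj}. Under the same hypotheses, their Theorem~2.1 asserts that
\begin{equation}\label{eq:printed}
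\mm\ \ge\ \frac{e^{-8}}{16}(k-i^*)^{1/3}Q+\frac{e^{-2}}4\sqrt{\binom{n-k}{i^*}T}.
\end{equation}
Section~\ref{sec:upper} shows that this can fail. Their derivation of the second term uses $16\binom{n-k}{i^*}^3\le(n-k)^2T$, a condition with no factor $k^6$, so \eqref{eq:corrected} is the natural correction. Both of our constants exceed theirs. In particular, \eqref{eq:capped} always gives the first term of \eqref{eq:printed}, and it gives all of \eqref{eq:printed} whenever $\binom{n-k}{i^*}^3\le(k-i^*+1)^2n^2T$.

\begin{sketch}
Start from a strictly concave function of $|S|$, which stays submodular under small perturbations. In the reference instance, the set $[s]$ leads the other sets of size $s$ by $\Delta$ for each $s<k$, and all sets of size $k$ are tied. The alternative instance raises a random chain $\B$. This chain leaves the path $[1]\subset[2]\subset\cdots$ at a step $J$, uniform in $[\ell]$, and continues up to size $k$. The benchmark rises by $\Delta$, so every round played outside $\B$ costs at least $\Delta$.

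A set can lie on $\B$ for only one value of $J$, namely the smallest item that it omits. The chance that it does so is therefore explicit, and we obtain
\[
\Pr(S\in\B)\ \le\ \frac{9}{\ell n}\cdot(\text{cost of $S$ in the reference instance})+\frac1M,
\qquad M=\ell\binom{n-\ell}{k-\ell+1}.
\]
Summing over rounds, an algorithm with regret $R$ in the reference instance plays on $\B$ at most $9R/(\ell n)+T/M$ times on average. It needs about $\Delta^{-2}$ such plays to notice that $\B$ was raised. If $\Delta$ is a small multiple of $\min\{(\ell n/T)^{1/3},(M/T)^{1/2}\}$, then either $R$ is at least of order $\Delta T$, or the chain goes unnoticed and the regret in the alternative is of order $\Delta T$. Each bound in the theorem follows by choosing $\ell$. Appendix~\ref{app:lower} gives the full proof.
\end{sketch}

The tie at size $k$ also matters for correctness. In the instances of \citet[Appendix~A.1]{tjj}, a generic set of size $k$ is worth $\Delta$ less than $[k]$. Suppose that their raised chain branches after the first step. A full chain that avoids $[k]$ and the items of the raised chain has total slack $\Delta$ and ends at value $f([k])-\Delta$. Hence $V(f)\le f([k])$, and playing $[k]$ incurs no regret. Their derivation of the factor $(k-i^*)^{1/3}$ charges $\Delta$ for each such play. With the tie, the benchmark rises for every branching step (Lemma~\ref{lem:instances}).

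\section{UPPER BOUND}\label{sec:upper}

To test \eqref{eq:printed} we need an upper bound without logarithms. We use the \textsc{Sub-UCB} strategy of \citet{tjj} with a single greedy step, and replace UCB by the MOSS algorithm of \citet{moss}.
\begin{enumerate}
\item Run MOSS on the $n$ singletons for $\lceil Q\rceil$ rounds. Let $\{a\}$ be the set played in a uniformly random one of these rounds, as in \citet{bms}.
\item For the remaining rounds, run MOSS on the sets of size $k$ that contain $a$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For $1\le k\le n\le T$ and every $f\in\F$, this algorithm satisfies
\[
\E[\reg]\le42\,Q+40\sqrt{\binom{n-1}{k-1}T}.
\]
Consequently, for each $k\ge2000$ and all sufficiently large $n$, inequality \eqref{eq:printed} fails at the horizon $T=\big\lceil\frac{16}{n^2k^6}\binom{n-k}k^3\big\rceil$, although its hypotheses hold.
\end{theorem}

\begin{sketch}
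The first phase and the slack of $a$ each cost $O(Q)$. The second phase competes with every completion of $\{a\}$, including the greedy one. At the stated horizon $i^*=k$, and the right side of \eqref{eq:printed} has order $kQ$, whereas the upper bound is $(42+o(1))Q$ as $n\to\infty$. Details are in Appendix~\ref{app:upper}.
\end{sketch}

\section{CONCLUSION}

Both regimes of the lower bound come from one estimate of the probability that a set lies on a randomly branching chain. The $T^{2/3}$ term is the price of searching for the chain among small sets, and the $\sqrt T$ term is the price of searching among sets of size $k$. The argument does not close the gap between $L^{1/3}$ and $L$ in Table~\ref{table}, and we have not determined exactly which parameters satisfy \eqref{eq:printed}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:lower}

Fix $L\in[k]$ and set
\[
\ell=\lceil L/2\rceil,\qquad
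M=\ell\binom{n-\ell}{k-\ell+1},\qquad
\Delta=\frac14\min\big\{(Ln/T)^{1/3},\,(M/T)^{1/2}\big\}.
\]
The hypotheses give $M\ge n-k\ge3$ and $\Delta\le1/(32k^2)$. We will show that
\begin{equation}\label{eq:core}
\mm\ \ge\ \frac{\Delta T}4\ =\ \frac1{16}\min\big\{L^{1/3}Q,\ \sqrt{MT}\big\},
\end{equation}
and then choose $L$.

\subsection{The instances}

Draw $J$ uniformly from $[\ell]$. Then draw $x_J,\dots,x_k$ uniformly without replacement from $\{J+1,\dots,n\}$, and define
\[
\B=\{C_J,\dots,C_k\},\qquad C_s=[J-1]\cup\{x_J,\dots,x_s\}.
\]
Let $g(s)=\sum_{j=1}^s\frac1{k+j}$. For $|S|=s\le k$, put
\[
f_0(S)=\begin{cases}g(s)&\text{if $S=[s]$ or $s=k$},\\ g(s)-\Delta&\text{otherwise},\end{cases}
\qquad
f_\B(S)=\begin{cases}g(s)+\Delta&\text{if $S\in\B$},\\ f_0(S)&\text{otherwise}.\end{cases}
\]
On larger sets, which are never played, let both functions equal $g(k)+\Delta$.

\begin{lemma}\label{lem:instances}
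Both functions belong to $\F$. Moreover, $V(f_0)\ge g(k)$ and $V(f_\B)\ge g(k)+\Delta$.
\end{lemma}

\begin{proof}
Both functions vanish at $\emptyset$ and are at most $g(k)+\Delta\le\ln2+\frac1{32}<1$. For $s\le k$, the gain from adding an $s$-th item is within $2\Delta$ of $\frac1{k+s}$. The numbers $\frac1{k+s}$ exceed $4\Delta$, and consecutive ones differ by at least $\frac1{4k^2}\ge4\Delta$. The gain from a $(k+1)$-st item lies in $[0,2\Delta]$, and later gains are zero. Thus all gains are nonnegative, and any gain at a smaller set is at least any gain at a larger set. So both functions are in $\F$.

Both functions are at least $g(k)$ on sets of size $k$, which gives $V(f_0)\ge g(k)$. Extend $\B$ to a full chain by setting $C_s=[s]$ for $s<J$. Under $f_\B$, each $C_s$ leads every other set of its size by at least $\Delta$. This chain ends at value $g(k)+\Delta$. Any other full chain has slack at least $\Delta$ at the first step where it departs from this one, and it ends at value at least $g(k)$.
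\end{proof}

\subsection{The counting inequality}

For $|S|\le k$, define the cost $d(S)=g(k)-f_0(S)$. Each increment of $g$ up to size $k$ is at least $\frac1{2k}$, so $d(S)\ge\frac{k-|S|}{2k}$.

\begin{lemma}\label{lem:count}
Every set $S$ with $|S|\le k$ satisfies $\displaystyle\Pr(S\in\B)\le\frac{9\,d(S)}{\ell n}+\frac1M$.
\end{lemma}

\begin{proof}
Let $s=|S|$, let $j$ be the smallest item not in $S$, and let $r=s-j+1$. The event $S\in\B$ forces $J=j$. Its probability is zero unless $j\le\min\{\ell,s\}$, in which case
\[
\Pr(S\in\B)=\frac1{\ell\binom{n-j}r}.
\]
If $s=k$, this is at most $1/M$, because $\binom{n-j}{k-j+1}=\binom{n-j}{n-k-1}$ decreases in $j$.

If $s<k$, then $k\ge2$, and the positive integers $r$ and $k-s$ satisfy
\[
r(k-s)\ge r+(k-s)-1=k-j\ge\lfloor k/2\rfloor\ge k/3.
\]
Counting the sets obtained from a fixed $r$-set by swapping one element gives
\[
\binom{n-j}r\ge r(n-j-r)=r(n-s-1)\ge\frac{2n}3\,r.
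\]
Hence $\binom{n-j}r\,d(S)\ge\frac{2n}3\cdot\frac{r(k-s)}{2k}\ge\frac n9$, as required.
\end{proof}

\subsection{Proof of (\ref{eq:core})}

Suppose that some algorithm has expected regret less than $\Delta T/4$ on every $f\in\F$. Write $\P_0,\E_0$ and $\P_\B,\E_\B$ for the law of its history and the expectation under $f_0$ and $f_\B$. Let $N_\B$ be the number of rounds with $S_t\in\B$.

Lemma~\ref{lem:instances} gives $\E_0\sum_td(S_t)\le\E_0[\reg]<\Delta T/4$. The law $\P_0$ does not depend on $\B$, so we can bound the average of $\E_0N_\B$ over $\B$ by summing Lemma~\ref{lem:count} over the rounds. It follows that some fixed $\B$ satisfies
\[
u:=\E_0N_\B\le\frac{9\Delta T}{4\ell n}+\frac TM.
\]
By the choice of $\Delta$, and since $L\le2\ell$,
\[
\frac uT\le\frac9{512}+\frac13<\frac38,
\qquad
\Delta^2u\le\frac{9L}{256\,\ell}+\frac1{16}\le\frac{17}{128}<\Big(\frac38\Big)^2.
\]
The functions $f_0$ and $f_\B$ differ only on $\B$, and there by at most $2\Delta$. The chain rule for relative entropy with unit Gaussian noise \citep[Lemma~15.1]{book} gives
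\[
\KL(\P_0\,\|\,\P_\B)=\frac12\,\E_0\sum_{t=1}^T\big(f_0(S_t)-f_\B(S_t)\big)^2\le2\Delta^2u.
\]
By Pinsker's inequality, the total variation distance between the two laws is at most $\sqrt{\KL/2}\le\Delta\sqrt u$. As $0\le N_\B\le T$, we get
\[
\E_\B N_\B\le u+T\Delta\sqrt u<\frac{3T}4.
\]
Under $f_\B$, Lemma~\ref{lem:instances} shows that every round has nonnegative regret, and that every round played outside $\B$ has regret at least $\Delta$. Therefore $\E_\B[\reg]\ge\Delta(T-\E_\B N_\B)>\Delta T/4$. This contradiction proves \eqref{eq:core}.

\subsection{Choosing $L$}

\textbf{Inequalities \eqref{eq:corrected} and \eqref{eq:capped}.} Let $i$ be $i^\circ$ or $i^*$. Both exist, because $T\ge16n$ makes the value $1$ admissible. For every $L\in[k]$ we have $M\ge\ell\binom{n-L}{k-L+1}\ge\ell\binom{n-k}{k-L+1}$. Taking $L=k-i+1$ in \eqref{eq:core} gives
\begin{equation}\label{eq:second}
\mm\ge\frac1{16}\min\bigg\{(k-i+1)^{1/3}Q,\ \sqrt{\binom{n-k}iT}\bigg\}.
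\end{equation}
If $i<k$, we may also take $L=k-i$. For either choice of $i$, maximality implies $\binom{n-k}{i+1}>(n^2T/16)^{1/3}$. Since $\ell\ge\ell^{2/3}\ge(L/2)^{2/3}$, we get $\sqrt{MT}\ge\frac12L^{1/3}Q$, and so
\begin{equation}\label{eq:first}
\mm\ge\frac1{32}(k-i)^{1/3}Q.
\end{equation}
This also holds for $i=k$, since $\mm\ge0$ by \eqref{eq:core}. Add one third of \eqref{eq:first} to two thirds of \eqref{eq:second}. For $i=i^*$ the result is \eqref{eq:capped}. For $i=i^\circ$ it is \eqref{eq:corrected}, because the definition of $i^\circ$ gives $\sqrt{\binom{n-k}{i^\circ}T}\le Q$.

\medskip\noindent
\textbf{Inequality \eqref{eq:rate}.} Put $a_L=L^{1/3}Q$, $b_L=\sqrt{\binom n{k-L}T}$ and $\mu=\min_{0\le L\le k}(a_L+b_L)$. Since $a_0<b_0$ and $a_k\ge b_k$, some $L\in[k]$ has $a_{L-1}<b_{L-1}$ and $a_L\ge b_L$. For this $L$ we have $\mu\le2\min\{a_L,b_{L-1}\}$. Lemma~\ref{lem:binom} gives $\sqrt{MT}\ge\sqrt{2/3}\;b_{L-1}$, so \eqref{eq:core} yields $\mm\ge\frac1{32}\sqrt{2/3}\;\mu\ge\mu/40$. \qed

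\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

On $K$ arms with $1$-sub-Gaussian noise, the expected regret of MOSS against the best arm over $m$ rounds is at most $39\sqrt{Km}$ plus the sum of the gaps \citep[Theorem~9.1]{book}. For means in $[0,1]$ the regret is therefore at most $40\sqrt{Km}$. Indeed, if $K\le m$ the gaps sum to at most $K\le\sqrt{Km}$, and otherwise the regret is at most $m\le\sqrt{Km}$.

Let $m=\lceil Q\rceil$, so that $m\le\min\{2Q,T\}$, and define
\[
\epsilon(a)=\max_bf(\{b\})-f(\{a\}),\qquad v(a)=\max\{f(S):a\in S,\ |S|=k\}.
\]
The exact greedy chain shows that $V(f)\le1$. The chain that starts with $a$ and is greedy afterwards shows that $V(f)\le\epsilon(a)+v(a)$. The item $a$ comes from a uniformly random round of the first phase, so $\E[\epsilon(a)]\le40\sqrt{n/m}\le40Q/T$. Hence
\[
\E[\reg]\le m+T\,\E[\epsilon(a)]+\E\sum_{t>m}\big(v(a)-f(S_t)\big)
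\le42\,Q+40\sqrt{\binom{n-1}{k-1}T}.
\]

Now fix $k\ge2000$, put $K=\binom{n-k}k$ and $T=\lceil16K^3/(n^2k^6)\rceil$, and let $n\to\infty$. Then $T=\Theta(n^{3k-2})$, so the hypotheses of Theorem~\ref{thm:main} eventually hold, and $i^*=k$. Also
\[
\frac Q{\sqrt{KT}}=\Big(\frac{n^2T}{K^3}\Big)^{1/6}\longrightarrow\frac{16^{1/6}}k,
\qquad
\frac1K\binom{n-1}{k-1}\longrightarrow0.
\]
It follows that
\[
\limsup_{n\to\infty}\frac{\mm}{\sqrt{KT}}\le\frac{42\cdot16^{1/6}}k<\frac{67}k\le0.0335<\frac{e^{-2}}4,
\]
which contradicts \eqref{eq:printed}. Taking $k$ larger rules out any other positive absolute constant in place of $e^{-2}/4$. \qed

\section{Auxiliary Lemma}

\begin{lemma}\label{lem:binom}
If $n\ge3k$, $L\in[k]$ and $\ell=\lceil L/2\rceil$, then $\binom{n-\ell}{k-\ell+1}\ge\frac23\binom n{k-L+1}$.
\end{lemma}

\begin{proof}
For integers $q\ge1$ and $m\ge3q$, we have $\binom{m-1}q\ge\frac23\binom mq$ and $\binom mq\ge2\binom m{q-1}$. Since $n-\ell+1\ge3(k-\ell+1)$, we can apply the first inequality $\ell$ times and then the second $L-\ell$ times. This gives
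\[
\binom{n-\ell}{k-\ell+1}\ge\Big(\frac23\Big)^\ell\binom n{k-\ell+1}\ge\Big(\frac23\Big)^\ell2^{L-\ell}\binom n{k-L+1}.
\]
The last coefficient is at least $\frac23$, because $L-\ell\ge\ell-1$.
\end{proof}

\end{document}
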